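\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Or}{\mathcal{O}}

\title{Elementary Proofs of Safety and Robustness for\\ Learning-Based Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that learns is easier to trust when its guarantees are easy to check. This paper gives short, self-contained proofs of the two deterministic theorems of Aswani, Gonzalez, Sastry, and Tomlin on learning-based model predictive control (LBMPC). Robust feasibility and constraint satisfaction follow from deleting the first term of a disturbed trajectory, without any calculation with sets. Robust asymptotic stability follows from one convex combination and one telescoping sum, which also gives a formula for the decay estimate. The maximum theorem, continuity of set-valued maps, inherent robustness theorems, and comparison lemmas are not needed. The original statements require two small repairs, one to an index and one to the region where the learned model is bounded, and scalar examples show that they are false without a repair.
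\end{abstract}

\section{Introduction}

A learned model can make a controller perform better, but it can also be wrong. The LBMPC scheme of Aswani et al.\ \cite{aswani2013} therefore lets the learned model, called the oracle, enter only the cost. The constraints are imposed on a linear model and tightened to cover its error. The main guarantee is that the scheme (a) stays feasible and satisfies its constraints whatever is learned \cite[Theorem 1]{aswani2013}, and as a consequence (b) is robustly asymptotically stable when the oracle is small and the underlying linear controller has a Lyapunov function \cite[Theorem 2]{aswani2013}. Our aim is to prove both statements directly from the definitions.

The proof of (a) in \cite{aswani2013} follows Chisci et al.\ \cite{chisci2001}. It shifts the previous solution, computes how the nominal prediction moves, and checks each type of constraint using identities for set differences. Shorter arguments are known. Kouvaritakis and Cannon \cite{kouvaritakis2016} adjoin the decision variables to the state and use the maximal invariant set \cite{kolmanovsky1998} of the enlarged system. The shortest argument we know shows that the new tube of predicted states lies, section by section, inside the old one; see Steffen and Cannon \cite[Sect.~3]{steffen2026}. Dogan et al.\ \cite{dogan2021} have a short proof for a different scheme, which imposes the invariant set at the first step.

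We keep the shifted solution of \cite{chisci2001}, and we read feasibility as a statement about every disturbance sequence, as is done in feedback MPC \cite{scokaert1998,goulart2006}. Neither idea is ours. With this reading, the new trajectories are tails of the old ones, and so there is no second prediction or tube to compare with the first. This removes nearly all of the proof in \cite{aswani2013}. The saving over the nested-tube argument is only that one comparison.

The saving is larger for (b). The proof in \cite{aswani2013} invokes continuity of the constraint map, the maximum theorem \cite{berge1963}, and a robustness theorem of Grimm et al.\ \cite{grimm2004}. Results of the last kind, such as those in \cite{allan2017}, customarily get their decay estimates from comparison lemmas as in \cite{jiang2001}. We use none of these four tools. Minimizers are shown to converge by a dilation argument, whose idea comes from the theorem of Gale, Klee, and Rockafellar on convex functions over polytopes \cite{gale1968}. The rest follows from a single scalar function $\gamma$, which supplies both the tolerable perturbation and the rate of decay.

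After fixing notation, we state the scheme and prove (a) and then (b). The paper ends with two examples that explain where our statements differ from the printed ones. The statistical results of \cite{aswani2013} are a separate matter and are not treated here.

\section{Preliminaries}

This section sets out the notation and the model. Polytopes are nonempty, convex, and compact.

\subsection{Mathematical Notation}

For sets $\mathcal{S},\mathcal{T}$, write $\mathcal{S}\oplus\mathcal{T}=\{s+t: s\in\mathcal{S},\,t\in\mathcal{T}\}$ and $\mathcal{S}\ominus\mathcal{T}=\{z: z+t\in\mathcal{S}\text{ for all }t\in\mathcal{T}\}$. The closed unit ball is $\B$.

A type-$\mathcal{K}$ function is a continuous, strictly increasing map of $\mathbb{R}_+$ into itself that vanishes at zero. A function $\beta(r,t)$ is type-$\mathcal{KL}$ if it is type-$\mathcal{K}$ in $r$ and decreases to zero as $t\to\infty$. A Lyapunov function for a map $f$ with equilibrium $x_e=f(x_e)$ is a function $V$ such that, for some type-$\mathcal{K}$ functions $\alpha_1,\alpha_2$,
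\begin{equation}\label{eqn:lyap}
\alpha_1(\|x-x_e\|)\le V(x)\le\alpha_2(\|x-x_e\|),\qquad V(f(x))<V(x)\ \text{ for } x\ne x_e .
\end{equation}
Our domains are bounded, and so we may take $\alpha_1$ to be onto $\mathbb{R}_+$.

\subsection{Model}

States and inputs are constrained to polytopes $\X$ and $\U$. The plant is
\begin{equation}\label{eqn:model}
x_{n+1}=Ax_n+Bu_n+d_n,\qquad d_n\in\W,
\end{equation}
where $\W$ is a polytope. In particular, $d_n$ may be a modeling error $g(x_n,u_n)$ with $g(\X\times\U)\subseteq\W$, for as long as the constraints hold.

\section{Learning-Based MPC}

We first recall the terminal set and the optimization problem of \cite{aswani2013}, and then prove the two guarantees. The index $n$ denotes time, and $i$ counts steps within one prediction.

\subsection{The Invariant Set}

Let $K$ be a feedback gain, let $(\Lambda\theta,\Psi\theta)$ parametrize the steady states and inputs of the linear model, and put $L=\Psi-K\Lambda$. The constraint satisfaction and disturbance invariance conditions placed on the terminal set $\Omega$ in \cite[Sect.~3.1]{aswani2013} say in particular that, for all $(x,\theta)\in\Omega$ and $w\in\W$,
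\begin{equation}\label{eqn:omega}
x\in\X,\qquad Kx+L\theta\in\U,\qquad \big(Ax+B(Kx+L\theta)+w,\ \theta\big)\in\Omega .
\end{equation}
The set used there is either the maximal admissible invariant set or a polytopic approximation of it. Both are compact and convex.

\subsection{Safety of LBMPC}

Fix a horizon $N\ge1$. A state $x$ and a point $\M=(c_0,\ldots,c_{N-1},\theta)$ determine a nominal and a learned prediction by $\overline{x}_0=\tilde{x}_0=x$ and
\begin{equation}\label{eqn:pred}
\check{u}_i=K\overline{x}_i+c_i,\qquad
\overline{x}_{i+1}=A\overline{x}_i+B\check{u}_i,\qquad
\tilde{x}_{i+1}=A\tilde{x}_i+B\check{u}_i+\Or_n(\tilde{x}_i,\check{u}_i),
\end{equation}
where $\Or_n$ is the oracle. Let $\R_0=\{0\}$ and $\R_i=\bigoplus_{j=0}^{i-1}(A+BK)^j\W$. The point $\M$ is \emph{feasible} for $x$ if, for $0\le i<N$,
\begin{equation}\label{eqn:con}
\check{u}_i\in\U\ominus K\R_i,\qquad
\overline{x}_{i+1}\in\X\ominus\R_{i+1},\qquad
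(\overline{x}_N,\theta)\in\Omega\ominus(\R_N\times\{0\}).
\end{equation}
At time $n$, LBMPC minimizes a cost $\psi_n(\theta,\tilde{x}_0,\ldots,\tilde{x}_N,\check{u}_0,\ldots,\check{u}_{N-1})$ over the points feasible for $x_n$, and it applies $u_n=Kx_n+c_0$.

\begin{remark}
Display (8) of \cite{aswani2013} has $\R_i$ in the state constraint where we have $\R_{i+1}$. This is a misprint: the proof in \cite{aswani2013} uses $\R_{i+1}$, and the notes \cite{aswani2014} index the tightening as we do. Sect.~\ref{sect:index} shows that safety fails with the printed index.
\end{remark}

\begin{theorem}[{\cite[Theorem 1]{aswani2013}}]\label{theorem:safe}
Let $\Omega$ satisfy \eqref{eqn:omega}, and let $\M=(c_0,\ldots,c_{N-1},\theta)$ be feasible for $x$. Put $u=Kx+c_0$ and $x^+=Ax+Bu+w$, where $w\in\W$. Then we have
\begin{enumerate}
\item[a)] Robust feasibility: $\M^+=(c_1,\ldots,c_{N-1},L\theta,\theta)$ is feasible for $x^+$;
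\item[b)] Robust constraint satisfaction: $u\in\U$ and $x^+\in\X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $c_i=L\theta$ for $i\ge N$. A \emph{run} of $(x,\M)$ is a sequence $(\xi_i,v_i)_{i\ge0}$ with
\[
\xi_0=x,\qquad v_i=K\xi_i+c_i,\qquad \xi_{i+1}=A\xi_i+Bv_i+w_i,\qquad w_i\in\W .
\]
Within the horizon, linearity gives $\xi_i=\overline{x}_i+e_i$ and $v_i=\check{u}_i+Ke_i$, where $e_i=\sum_{j<i}(A+BK)^jw_{i-1-j}$ ranges over exactly $\R_i$. So by the definition of $\ominus$, a point is feasible if and only if all of its runs satisfy
\begin{equation}\label{eqn:run}
v_0,\ldots,v_{N-1}\in\U,\qquad \xi_1,\ldots,\xi_N\in\X,\qquad (\xi_N,\theta)\in\Omega .
\end{equation}
Taking $w_0=w$ gives (b). By \eqref{eqn:omega}, a run that satisfies \eqref{eqn:run} also has $v_N\in\U$ and $(\xi_{N+1},\theta)\in\Omega$, and hence $\xi_{N+1}\in\X$. Thus it still satisfies \eqref{eqn:run} once its first term is deleted. Every run of $(x^+,\M^+)$ arises by this deletion from a run of $(x,\M)$ with $w_0=w$, which gives (a).
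\end{proof}

Let $\F=\{(x,\M): x\in\X,\ \M\text{ is feasible for }x\}$, and let $\X_F$ be the projection of $\F$ onto $x$.

\begin{corollary}\label{cor:safe}
If $\Omega$ satisfies \eqref{eqn:omega} and $x_0\in\X_F$, then $x_n\in\X_F$ and $u_n\in\U$ for all $n\ge0$, whichever feasible point is used at each step. In particular, the closed loop is bounded.
\end{corollary}

\begin{proof}
If $x_n\in\X_F$, then $u_n\in\U$ by \eqref{eqn:con}. Hence $d_n\in\W$ also when $d_n=g(x_n,u_n)$, and Theorem \ref{theorem:safe} gives $x_{n+1}\in\X_F$.
\end{proof}

\begin{remark}
The cost and the oracle play no part, and so both may vary arbitrarily with time. The proof of Theorem \ref{theorem:safe} also does not use convexity, compactness, stability of $A+BK$, maximality of $\Omega$, or $0\in\W$.
\end{remark}

\subsection{Robust Stability of LBMPC}

The second guarantee says that the state approaches the equilibrium, up to an error that is small when the disturbance and the oracle are small.

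\begin{definition}[\cite{grimm2004,aswani2013}]
LBMPC is robustly asymptotically stable (RAS) about $x_e$ if there is a type-$\mathcal{KL}$ function $\beta$ with the following property. For each $\epsilon>0$ there is $\delta>0$ such that every closed-loop trajectory of \eqref{eqn:model} with $x_0\in\X_F$, with $\|d_n\|\le\delta$ for all $n$, and with continuous oracles bounded by $\delta$ satisfies
\[
x_n\in\X,\qquad \|x_n-x_e\|\le\beta(\|x_0-x_e\|,n)+\epsilon\qquad\text{for all }n\ge0 .
\]
\end{definition}

It matters where the oracle is bounded, because $\tilde{x}_i$ is not constrained to lie in $\X$. We call an oracle \emph{$\delta$-small} if its norm is at most $\delta$ wherever \eqref{eqn:pred} evaluates it for some $(x,\M)\in\F$. Subtracting the two predictions then gives
\begin{equation}\label{eqn:gap}
\|\tilde{x}_i-\overline{x}_i\|\le\kappa\delta\quad(0\le i\le N),\qquad \kappa=\textstyle\sum_{j=0}^{N-1}\|A^j\|\ge1 .
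\end{equation}

For the rest of this section, $\Omega$ is compact and convex and satisfies \eqref{eqn:omega}, and $\psi_n=\psi$ is time-invariant, continuous, and strictly convex. We also take $0\in\W$, since otherwise $\W$ contains no small disturbances and RAS is vacuous.

A set $\mathcal{S}\ominus\mathcal{T}$ is an intersection of translates of $\mathcal{S}$, and so $\F$ is compact and convex. If $\mathcal{S}$ is a polytope, this intersection only changes the right-hand sides of its inequalities. Thus $\F$ and $\X_F$ are polytopes whenever $\Omega$ is.

Let $J(x,\M)$ be the cost when the oracle is zero. It is $\psi$ composed with an injective linear map, so it is strictly convex and has a unique feasible minimizer $\overline{\M}(x)$ for each $x\in\X_F$. Writing $\overline{c}_0(x)$ for the first entry of this minimizer, the undisturbed closed loop of linear MPC is
\[
f(x)=Ax+B(Kx+\overline{c}_0(x)).
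\]
By Theorem \ref{theorem:safe}, $f$ maps $\X_F$ into itself.

\begin{lemma}\label{lemma:lim}
Let $x^k\to x$ in $\X_F$, and let $\M^k$ be an LBMPC minimizer at $x^k$ for a $\delta_k$-small oracle, where $\delta_k\to0$. If $\X_F$ is a polytope or $x\in\operatorname{int}\X_F$, then $\M^k\to\overline{\M}(x)$. In particular, taking zero oracles, $f$ is continuous at such a point $x$.
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$ and write $x^k=(1-t)x+ty^k$, so that $y^k\to x$. Then $y^k\in\X_F$ for large $k$. This is clear if $x$ is interior. For a polytope, the inequalities that are tight at $x$ hold at $y^k$ because they hold at $x^k$, and the others hold because $y^k\to x$.

Choose $\mathcal{P}^k$ feasible for $y^k$. Then $(1-t)\overline{\M}(x)+t\mathcal{P}^k$ is feasible for $x^k$, and so its learned cost is at least that of $\M^k$. By \eqref{eqn:gap} and uniform continuity of $\psi$ on compact sets, the learned cost differs from $J$ by $o(1)$, uniformly on $\F$. Convexity of $J$ now gives
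\[
J(x^k,\M^k)\le(1-t)\,J(x,\overline{\M}(x))+t\max_{\F}J+o(1).
\]
Let $k\to\infty$ and then $t\to0$. Every limit point of the bounded sequence $\M^k$ is feasible for $x$ and costs no more than $\overline{\M}(x)$, and so it equals $\overline{\M}(x)$.
\end{proof}

\begin{theorem}[{\cite[Theorem 2]{aswani2013}}]\label{theorem:ras}
Let $\Omega$ and $\psi$ be as above, and suppose that $f$ has a continuous Lyapunov function $V$ on $\X_F$ for the equilibrium $x_e$. Then LBMPC is RAS about $x_e$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\Omega$ is a polytope, and the bound on the oracles is that they are $\delta$-small;
\item[(ii)] $0\in\operatorname{int}\W$, and the bound $\|\Or_n\|\le\delta$ is required only on $\X\times\U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary \ref{cor:safe} gives $x_n\in\X_F\subseteq\X$, and so only the estimate remains.

\emph{Case (i).} Put $\C=\X_F$, and for $s\ge0$ define
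\begin{equation}\label{eqn:gamma}
\gamma(s)=\tfrac12\min_{x\in\C}\big[\max\{s,V(x)\}-V(f(x))\big].
\end{equation}
The bracket is continuous in $x$ by Lemma \ref{lemma:lim}, and it is positive when $s>0$ by \eqref{eqn:lyap}. So $\gamma(s)>0$ for $s>0$. Also, $\gamma$ is nondecreasing and Lipschitz, and the choice $x=x_e$ shows that $0\le\gamma(s)\le s/2$.

Given $\epsilon>0$, let $a=\alpha_1(\epsilon)$. For $\delta$ small enough, every closed-loop step $x\mapsto x^+$ with $x\in\C$ satisfies
\begin{equation}\label{eqn:step}
V(x^+)\le V(f(x))+\gamma(a).
\end{equation}
Otherwise there are violating steps with $\delta_k\to0$ and, by compactness, $x^k\to x\in\C$. Lemma \ref{lemma:lim} shows that $(x^k)^+$ and $f(x^k)$ both tend to $f(x)$, which contradicts the continuity of $V$.

Fix $n$ and let $s=V(x_n)$. If $s<a$, then $\|x_n-x_e\|<\epsilon$. If $s\ge a$, then \eqref{eqn:gamma} and \eqref{eqn:step} give
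\[
V(x_{j+1})+\gamma(s)\le\max\{s,V(x_j)\}\qquad(0\le j<n).
\]
Whenever $V(x_{j+1})\ge s$, the left side exceeds $s$, and so $V(x_j)\ge V(x_{j+1})+\gamma(s)$. Applying this for $j=n-1,\ldots,0$ yields
\begin{equation}\label{eqn:sum}
\sigma_n(s)\le V(x_0),\qquad\text{where }\ \sigma_t(s)=s+t\gamma(s).
\end{equation}
Each $\sigma_t$ is an increasing bijection of $\mathbb{R}_+$, and $\sigma_t(s)$ increases to infinity with $t$ when $s>0$. Therefore
\[
\beta(r,t)=\alpha_1^{-1}\big(\sigma_t^{-1}(\alpha_2(r))\big)
\]
is type-$\mathcal{KL}$. It does not depend on $\epsilon$, and \eqref{eqn:sum} gives $\|x_n-x_e\|\le\beta(\|x_0-x_e\|,n)$.

\emph{Case (ii).} Choose $\rho>0$ with $2\rho\B\subseteq\W$, and consider only $\delta\le\rho/\kappa$. We have $0\in\R_i$ for all $i$ and $\W\subseteq\R_i$ for $i\ge1$. So \eqref{eqn:con} gives $\check{u}_i\in\U$ and $\overline{x}_{i+1}+\rho\B\subseteq\X$ for $0\le i<N$. The bound \eqref{eqn:gap} at step $i$ uses the oracle only at earlier steps, and so induction from $\tilde{x}_0\in\X$ shows that every $\tilde{x}_i$ lies in $\X$. Hence the oracles are $\delta$-small.

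Now repeat case (i) with the compact set $\C=\X_F\ominus\rho\B\subseteq\operatorname{int}\X_F$. By Theorem \ref{theorem:safe}, $\X_F$ contains $Ax_n+Bu_n+2\rho\B$ and also $f(x_e)+2\rho\B$. Thus $\C$ contains $x_1,x_2,\ldots$ and the ball $x_e+\rho\B$. If $x_0\in\C$, then \eqref{eqn:sum} holds as before. If not, then $V(x_0)\ge\alpha_1(\rho)$, and stopping the backward induction at $j=1$ gives $\sigma_n(s)\le\max V+\gamma(s)\le2\max V$. In both events $\sigma_n(s)\le\lambda V(x_0)$, where $\lambda=1+2\max V/\alpha_1(\rho)$. So the same $\beta$ works with $\lambda\alpha_2$ in place of $\alpha_2$.
\end{proof}

\begin{remark}
The statement in \cite{aswani2013} bounds the oracle on $\X\times\U$ and does not ask that $0\in\operatorname{int}\W$. Sect.~\ref{sect:oracle} shows that it is false in that generality. Case (ii) is the printed statement whenever $\W$ contains all small disturbances. Case (i) allows any $\W$, and it is the setting of the original proof, which treats the constraints as polytopes and the oracle as small throughout the prediction. We make no claim when $\Omega$ is not a polytope and $0$ lies on the boundary of $\W$.
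\end{remark}

\begin{remark}
The definition of a Lyapunov function in \cite{aswani2013} asks that $x_e$ be interior to the domain and leaves $f(x_e)=x_e$ implicit. The equality then follows from Lemma \ref{lemma:lim}, by letting $x\to x_e$ in $V(f(x))<V(x)$.
\end{remark}

\section{Examples}

Two examples show why the printed statements need repair. Both use the scalar system with $A=K=0$, $B=\Lambda=\Psi=1$, $\X=\U=[-1,1]$, and $N=2$. Here $\overline{x}_{i+1}=\check{u}_i=c_i$.

\subsection{Example: The Index of the Tube}\label{sect:index}

Let $\W=[-\frac12,\frac12]$ and $\Omega=[-1,1]\times[-\frac12,\frac12]$, which is the maximal invariant set. With the printed constraint $\overline{x}_{i+1}\in\X\ominus\R_i$, the point $(c_0,c_1,\theta)=(1,0,0)$ is feasible for $x_0=0$. It minimizes the cost $(\check{u}_0-1)^2+\check{u}_1^2+\theta^2$. But the modeling error $g\equiv\frac12$ leads to $x_1=\frac32\notin\X$.

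\subsection{Example: The Domain of the Oracle}\label{sect:oracle}

Let $\W=\{0\}$ and $\Omega=[-1,1]^2$, so that the feasible points form the cube $[-1,1]^3$. Take
\[
\psi=\theta^2+\tilde{x}_0^2+\tilde{x}_1^2+(\tilde{x}_2-4)^2+\check{u}_0^2+\check{u}_1^2 .
\]
Linear MPC chooses $c_0=0$. Thus $f\equiv0$, and $V(x)=|x|$ is a Lyapunov function. For $0<\delta\le\frac12$, consider the continuous oracle
\[
\Or(x,u)=\delta+(4/\delta)\max\{x-1,0\},
\]
which equals $\delta$ on $\X\times\U$. At any $x\in\X$, the point $(1,-\delta,0)$ has $\tilde{x}_1=1+\delta$ and $\tilde{x}_2=4$, and so its cost is at most $x^2+\frac72$. A feasible point with $c_0\le1-\delta$ has $\tilde{x}_1\le1$ and $\tilde{x}_2\le\frac32$, and so its cost is at least $x^2+\frac{25}{4}$. Every minimizer therefore has $c_0>\frac12$. Starting from $x_0=0$, we get $x_n>\frac12$ for all $n\ge1$, however small $\delta$ is. So RAS fails.

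\section{Conclusion}

Both deterministic guarantees of LBMPC can be checked from the definitions. Safety holds because a run that satisfies the constraints still does so when its first term is deleted. Robust stability holds because small oracles barely move the minimizer, so that $V(x_n)+n\gamma(V(x_n))$ is bounded in terms of $V(x_0)$ until the state is close to the equilibrium. The tolerance $\delta$ is found by compactness and, as in \cite{aswani2013}, is not explicit. Computing useful values of it for particular costs is a natural next step.

\end{document}
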